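\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1_\tau}

\title{A sharp dissipativity threshold for fractional neutral equations\\ under a Halanay-type condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Caputo neutral equation $D^\alpha[y(t)-Ny(t-\tau)]=F(t,y_t)$, with $0<\alpha<1$, a constant delay $\tau$ and $\|N\|<1$, under the Halanay-type condition
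\[
\langle\phi(0)-N\phi(-\tau),F(t,\phi)\rangle\le\gamma-a|\phi(0)|^2+b\max|\phi|^2 .
\]
Let $\theta=(1-\|N\|)/(1+\|N\|)$. If $b<a\theta^2$, every global solution satisfies $\limsup|y|^2\le\gamma/(a\theta^2-b)$, and is $O(t^{-\alpha})$ when $\gamma=0$. For every order and every delay, nonautonomous examples in the plane show that neither the threshold nor the bound can be improved in terms of $\|N\|$. Above the threshold, solutions can grow exponentially. The upper bound comes from a new coupled Halanay inequality, based on the positivity of alternating Laguerre sums. The examples use spirals in logarithmic time. They also show that the absorbing radius stated by Thinh, Tuan, Wang and Yang is too small. Under the more special hypotheses of those authors, we prove their qualitative conclusions in the optimal range $b<a$, with twice their decay exponent for differences of solutions.
\end{abstract}

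\section{Introduction}

Caputo equations of order $\alpha\in(0,1)$ describe systems with long memory, and their stable solutions relax at an algebraic rate \cite{VZ}. When a model also contains a time lag, stability is often proved by a Halanay-type inequality. The delayed terms are then replaced by their maximum over the delay interval, so that little has to be known about how the delay acts.

Fractional inequalities of this kind go back to Wang, Xiao and Liu \cite{WXL}. Decay rates were obtained in \cite{WZ} and extended in \cite{KT,TT}, and neutral problems were treated in \cite{KaT,WXS}. For integer-order counterparts, see \cite{CG,Mao,WW}. Thinh, Tuan, Wang and Yang \cite{TTWY} proved a general coupled inequality and applied it to equations of Hale type,
\begin{equation}\label{eq}
D^\alpha[y(t)-Ny(t-\tau)]=F(t,y_t),\qquad y_0=\varphi\in C([-r,0];\R^n).
\end{equation}
Here $0<\tau\le r$, $y_t(s)=y(t+s)$, and $F$ is continuous. We ask how far that application can be improved.

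Write $\|\phi\|=\max|\phi|$, $\D\phi=\phi(0)-N\phi(-\tau)$ and $\nu=\|N\|$. Let $a>0$ and $\gamma,b',b''\ge0$. The structural hypotheses of \cite[Theorem 4.3(ii)]{TTWY} imply
\begin{equation}\tag{S}
\langle\D\phi,F(t,\phi)\rangle\le\gamma-a|\phi(0)|^2+b'|\phi(-\tau)|^2+\frac{b''}{\tau}\int_{-\tau}^0|\phi(s)|^2ds ,
\end{equation}
where $a=-a_2$, $b'=b_2$ and $b''=c_2k_2^2\tau^2$ in the notation used there. The Halanay argument needs only the consequence
\begin{equation}\tag{H}
\langle\D\phi,F(t,\phi)\rangle\le\gamma-a|\phi(0)|^2+b\|\phi\|^2,
\end{equation}
with $b=b'+b''$. Condition (H) also covers time-dependent and state-dependent delays in $F$. Testing with large $\phi$ such that $\D\phi=0$ shows that (S) forces $b'\ge a\nu^2$. Likewise, (H) forces $b\ge a\nu^2$ when $\nu<1$.

The argument of \cite{TTWY} converts the damping of $|y(t)|^2$ into damping of $|\D y_t|^2$, at the cost of an additional delayed term. Even with optimized constants, it requires
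\[
\sqrt{b/a}<1-2\nu ;
\]
see Remark \ref{rem:old}. This is also the form of Mao's Razumikhin criterion \cite{Mao}, which concerns integer-order stochastic equations with a general neutral functional. We show that, for \eqref{eq}, the correct replacement of $1-2\nu$ is
\[
\theta:=\frac{1-\nu}{1+\nu}.
\]
Our results are as follows.
\begin{itemize}
\item If $\nu<1$ and (H) holds with $b<a\theta^2$, then $\limsup|y|^2\le R_*:=\gamma/(a\theta^2-b)$. If also $\gamma=0$, then $y=O(t^{-\alpha})$ (Theorem \ref{thm:H}).
\item For $n\ge2$, $N=-\nu I$ and all $\alpha,\tau$, no smaller bound follows from (H). If $\gamma>0$ and $b\ge a\theta^2$, no finite bound follows. If $b>a\theta^2$, solutions can grow exponentially even for $\gamma=0$ (Theorem \ref{thm:low}). These statements assume the necessary relation $b\ge a\nu^2$.
\item Under (S), dissipativity holds throughout the optimal range $b<a$ (Theorem \ref{thm:S}). For $n\ge2$ and $b''=0$, however, a general bound on $\limsup|y|^2$ must be at least $\gamma/(\theta^2(a-b))$. This contradicts the radius stated in \cite{TTWY} (Example \ref{ex}).
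\end{itemize}

Throughout, $0<\alpha<1$ unless stated otherwise, $|\cdot|$ is the Euclidean norm, and $\|N\|$ is the induced matrix norm. Convolutions are taken on $[0,\infty)$, and $\omega_\beta(t)=t^{\beta-1}/\Gamma(\beta)$. A function $x$ is \emph{Caputo differentiable} if $x=x(0)+\omega_\alpha*h$ with $h$ continuous on $[0,\infty)$; then $D^\alpha x=h$. A \emph{solution} of \eqref{eq} is continuous on $[-r,\infty)$, with $\D y_t$ Caputo differentiable. We put
\[
\bar v(t)=\max_{[t-r,t]}v,\qquad \psi_\kappa(t)=t^{-\alpha}(1+t)^{\alpha-\kappa},
\]
and write $\one$ for the indicator of $[0,\tau)$. The operator $Z$ is convolution with the Dirac mass $\delta_\tau$. Thus $Zv(t)=v(t-\tau)$ for $t\ge\tau$, $Zv=0$ on $[0,\tau)$, and $(1-dZ)^{-1}=\sum_{j\ge0}d^jZ^j$.

\section{A two-sided coupled Halanay inequality}

\subsection{Preliminary}

\begin{lemma}\label{lem:facts}
The following facts hold.
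\begin{itemize}
\item[(i)] \cite{Pol} For $\xi>0$, the function $e^{-\xi s^\alpha}$ is the Laplace transform of a probability density $\Theta_\xi(t)=\xi^{-1/\alpha}\Theta_1(\xi^{-1/\alpha}t)$.
\item[(ii)] \cite{GKMR} For $\lambda>0$, the Mittag-Leffler kernel $P_\lambda(t)=t^{\alpha-1}E_{\alpha,\alpha}(-\lambda t^\alpha)$ has Laplace transform $(s^\alpha+\lambda)^{-1}$, and $0\le P_\lambda(t)\le Ct^{\alpha-1}(1+t)^{-2\alpha}$.
\item[(iii)] If $x$ is Caputo differentiable, then so is $|x|^2$, and for $t>0$
\[
D^\alpha|x|^2\le2\langle x,D^\alpha x\rangle-\omega_{1-\alpha}\,|x-x(0)|^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}[Proof of (iii)]
The differentiability of $|x|^2$ is contained in \cite[Theorem 2]{TuT}. By \cite[Theorem 5.2]{Vai}, every Caputo differentiable function satisfies
\[
\Gamma(1-\alpha)D^\alpha x(t)=\frac{x(t)-x(0)}{t^\alpha}+\alpha\int_0^t\frac{x(t)-x(s)}{(t-s)^{1+\alpha}}\,ds ,
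\]
with a convergent improper integral. Apply this to $x$ and $|x|^2$, and use
\[
2\langle x(t),x(t)-x(s)\rangle-|x(t)|^2+|x(s)|^2=|x(t)-x(s)|^2.\qedhere
\]
\end{proof}

The next lemma is the key to the upper bound. The classical inequality behind it is $\sum_{i\le j}(-1)^iL_i\ge0$ on $[0,\infty)$, where $L_i$ are the Laguerre polynomials.

\begin{lemma}\label{lem:K}
Let $\lambda>0$ and $0\le q\le d<1$. There is $K\in L^1(0,\infty)$ such that
\begin{gather}
0\le K\le\sum_{j\ge0}(j+1)d^jZ^jP_{\lambda/2},\qquad \int_0^\infty K=\frac1{\lambda(1-d)},\label{K1}\\
\lambda\,\omega_\alpha*K+(1+qZ)K=(1-dZ)^{-1}\omega_\alpha .\label{K2}
\end{gather}
\end{lemma}

\begin{proof}
We use the Laguerre generating function and Mehler's formula for the Hermite polynomials $H_i$ \cite{Sz}. For $|z|<1$,
\[
\sum_{i\ge0}L_i(x)(-z)^i=\frac{e^{xz/(1+z)}}{1+z},\qquad
\sum_{i\ge0}\frac{H_i(x)^2}{2^ii!}z^i=\frac{e^{2x^2z/(1+z)}}{\sqrt{1-z^2}}.
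\]
For $\xi\ge0$ define $k_j(\xi)=e^{-\lambda\xi}\sum_{i=0}^jd^{j-i}(-q)^iL_i(\lambda\xi)$. Then
\[
\sum_{j\ge0}k_j(\xi)z^j=e^{-\lambda\xi}\cdot\frac{1-qz}{1-dz}\cdot\frac1{\sqrt{1-q^2z^2}}\cdot\sum_{i\ge0}\frac{H_i(\sqrt{\lambda\xi/2})^2}{2^ii!}(qz)^i .
\]
Since $q\le d$, each factor has nonnegative Taylor coefficients. Hence $k_j\ge0$. The bound $|L_i(x)|\le e^{x/2}$ for $x\ge0$ \cite{Sz} gives $k_j(\xi)\le(j+1)d^je^{-\lambda\xi/2}$.

Put $K_j=\int_0^\infty k_j(\xi)\Theta_\xi\,d\xi$ and $K=\sum_jZ^jK_j$. Comparing Laplace transforms shows that $\int_0^\infty e^{-\lambda\xi/2}\Theta_\xi\,d\xi=P_{\lambda/2}$. This proves the two bounds on $K$.

The transform of $e^{-\lambda\xi}L_i(\lambda\xi)$ is $s^i/(s+\lambda)^{i+1}$. Thus, for $s>0$ and $z=e^{-s\tau}$,
\[
\widehat K(s)=\frac1{1-dz}\sum_{i\ge0}\frac{(-qzs^\alpha)^i}{(s^\alpha+\lambda)^{i+1}}=\frac1{(1-dz)\,(\lambda+s^\alpha(1+qz))}.
\]
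This is \eqref{K2}, and letting $s\downarrow0$ gives the integral of $K$.
\end{proof}

Call a kernel $Q$ \emph{admissible} if $0\le Q\le\varrho*P_\lambda$ for some $\lambda>0$ and some positive measure $\varrho$ on $[0,\infty)$ with a finite exponential moment. The kernel $K$ is admissible.

\begin{lemma}\label{lem:ren}
Let $Q$ be admissible and $0<\kappa<1+\alpha$.
\begin{itemize}
\item[(i)] We have $Q*\psi_\kappa\le C(1+t)^{-\kappa}$.
\item[(ii)] Suppose $\int Q<1$. Let $z\ge0$ be continuous on $[-r,\infty)$, with $z\le M$ on $[-r,0]$ and $z\le Q*\bar z+M(1+t)^{-\kappa}$ for $t>0$. Then $z(t)\le CM(1+t)^{-\kappa}$ for $t\ge0$, with $C$ independent of $z$ and $M$.
\end{itemize}
\end{lemma}

\begin{proof}
For $s,t,\beta\ge0$,
\begin{equation}\label{peetre}
(1+|t-s|)^{-\beta}\le(1+s)^\beta(1+t)^{-\beta}.
\end{equation}
Hence convolution with $\varrho$ preserves bounds of the form $C(1+|t|)^{-\beta}$.

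(i) For $t\le2$, the function $P_\lambda*\psi_\kappa$ is bounded by a beta integral. For $t>2$, splitting the convolution at $t/2$ gives
\[
P_\lambda*\psi_\kappa(t)\le Ct^{-\kappa}+Ct^{-1-\alpha}\int_0^t\psi_\kappa\le Ct^{-\kappa}.
\]
Now convolve with $\varrho$.

(ii) Lemma \ref{lem:facts}(ii) and \eqref{peetre} give $\int_s^{s+1}Q\le C(1+s)^{-1-\alpha}$. Choose $\eps>0$ with $(1-\eps)^{-\kappa}\int Q<1$. Let $T\ge1$, $W(t)=(T+r+t)^{-\kappa}$ and $L=T+t$. Splitting at $s=\eps L$, we find
\[
Q*\overline W(t)=\int_0^t\frac{Q(s)\,ds}{(L-s)^{\kappa}}\le\frac{\int Q}{(1-\eps)^{\kappa}L^{\kappa}}+\frac{C}{(\eps L)^{1+\alpha}}\sum_{1\le l\le L}l^{-\kappa}.
\]
The last term is $o(L^{-\kappa})$ because $\kappa<1+\alpha$. So for a large fixed $T$ there is $\rho<1$ such that $Q*\overline W\le\rho W$ on $[0,\infty)$. For every $t_1>0$, the number $A=\max_{[-r,t_1]}z/W$ then satisfies $A\le\rho A+CM$. The assertion follows.
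\end{proof}

\subsection{The inequality}

In the following theorem the damping acts on $v$, while the derivative acts on $u$. Each of the two functions is bounded in terms of the other.

\begin{theorem}\label{thm:hal}
Let $a,c,p>0$, $b,f,M\ge0$, $0\le q\le d<1$ and $0<\kappa<1+\alpha$. Assume that
\[
a>Gb,\qquad\text{where}\quad G:=\frac{cp(1+q)}{1-d}.
\]
Let $u\ge0$ be Caputo differentiable. Let $v\ge0$ be continuous on $[-r,\infty)$, with $v\le M$ on $[-r,0]$. Suppose that for $t>0$
\begin{gather}
D^\alpha u(t)+u(0)\omega_{1-\alpha}(t)\le-av(t)+b\bar v(t)+f+M\psi_\kappa(t),\label{h1}\\
u(t)\le p\,[v(t)+qv(t-\tau)],\qquad v(t)\le cu(t)+dv(t-\tau).\label{h2}
\end{gather}
Then, with $C$ independent of $u,v,f$ and $M$,
\[
v(t)\le\frac{Gf}{a-Gb}+CM(1+t)^{-\kappa},\qquad t\ge0 .
\]
\end{theorem}

\begin{proof}
Let $h$ be the left side of \eqref{h1}, so that $u=\omega_\alpha*h$. Put $m=b\bar v+f+M\psi_\kappa$ and $\lambda=a/p$. We have $av\le m-h$ and $v(t-\tau)\le Zv(t)+M\one(t)$. The first inequality in \eqref{h2} therefore gives, almost everywhere,
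\[
\lambda\,\omega_\alpha*h+(1+qZ)h\le(1+qZ)m+aqM\one .
\]
Convolve with the nonnegative kernel $K$ and use \eqref{K2}:
\[
(1-dZ)^{-1}u\le(1+qZ)K*m+aqM\,K*\one .
\]
Iterating the second inequality in \eqref{h2} gives
\begin{equation}\label{iter}
v\le c(1-dZ)^{-1}u+Md^{\lfloor t/\tau\rfloor+1}.
\end{equation}
The kernel $Q=c(1+qZ)K$ is admissible, and $\int Q=G/a$ by \eqref{K1}. Since $\one\le C\psi_\kappa$, Lemma \ref{lem:ren}(i) yields
\[
v\le Q*(b\bar v+f)+CM(1+t)^{-\kappa}.
\]
Both sides are continuous, so this holds for every $t>0$.

The number $R=Gf/(a-Gb)$ satisfies $R=(G/a)(bR+f)$. Hence $z=\max(v-R,0)$ satisfies $z\le bQ*\bar z+CM(1+t)^{-\kappa}$. As $\int bQ<1$, Lemma \ref{lem:ren}(ii) completes the proof.
\end{proof}

\begin{remark}\label{rem:plain}
The inequality $D^\alpha u\le-av+b\bar v+f$ implies \eqref{h1} with $\kappa=\alpha$ whenever $M\ge u(0)$. One could instead eliminate $v(t)$ by \eqref{h2} and apply \cite[Theorem 2.4]{TTWY}. That requires $a(1-d)>cp(b+aq)$, whereas Theorem \ref{thm:hal} requires $a(1-d)>cp(b+bq)$.
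\end{remark}

\section{Dissipativity and contractivity of fractional neutral FDEs}

For a solution of \eqref{eq} with $\nu<1$, put $x(t)=\D y_t$, $u=|x|^2$ and $v=|y|^2$. By convexity of $|\cdot|^2$,
\begin{equation}\label{uv}
u(t)\le(1+\nu)[v(t)+\nu v(t-\tau)],\qquad v(t)\le\frac{u(t)}{1-\nu}+\nu v(t-\tau).
\end{equation}

To obtain the full decay exponent, we keep the initial value as a linear forcing term and absorb it by Young's inequality. Ignat \cite{Ig} uses this device for subdiffusion equations. Write $\omega=\omega_{1-\alpha}$ and $h=D^\alpha u+u(0)\omega$. For every $\eps>0$, Lemma \ref{lem:facts}(iii) gives
\[
h-2\langle x,D^\alpha x\rangle\le\omega\,\big(2\langle x,x(0)\rangle-|x|^2\big)\le\eps u+\frac{\omega^2}{\omega+\eps}|x(0)|^2 .
\]
Consequently,
\begin{equation}\label{energy}
h\le2\langle x,F(t,y_t)\rangle+\eps u+C_\eps\|\varphi\|^2\psi_{2\alpha}.
\end{equation}
In the next two theorems, $C$ depends only on $\alpha,\tau,r,\nu,a$ and on $b$, or on $b',b''$.

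\begin{theorem}\label{thm:H}
Assume that $\nu<1$ and that (H) holds with $b<a\theta^2$. Then every solution of \eqref{eq} satisfies
\begin{equation}\label{radius}
|y(t)|^2\le\frac{\gamma}{a\theta^2-b}+C\|\varphi\|^2(1+t)^{-\alpha},\qquad t\ge0 .
\end{equation}
If $\gamma=0$, then $|y(t)|\le C\|\varphi\|(1+t)^{-\alpha}$.
\end{theorem}

\begin{proof}
By \eqref{uv}, condition \eqref{h2} holds with $p=1+\nu$, $q=d=\nu$ and $c=1/(1-\nu)$. Thus $G=\theta^{-2}$. Lemma \ref{lem:facts}(iii) and (H) give $D^\alpha u\le-2av+2b\bar v+2\gamma$. Theorem \ref{thm:hal} and Remark \ref{rem:plain}, with $M=4\|\varphi\|^2$, prove \eqref{radius}.

If $\gamma=0$, choose $\eps>0$ with $b+2\eps<a\theta^2$. Since $u\le4\bar v$, \eqref{energy} gives
\[
h\le-2av+2(b+2\eps)\bar v+C\|\varphi\|^2\psi_{2\alpha}.
\]
Apply Theorem \ref{thm:hal} with $\kappa=2\alpha<1+\alpha$.
\end{proof}

\begin{remark}\label{rem:old}
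Young's inequality gives \eqref{h2} with $p=1+s$, $q=\nu^2/s$, $c=1+s'$ and $d=\nu^2(1+1/s')$, for any $s,s'>0$. Subject to $d<1$,
\[
\inf p(b+aq)=(\sqrt b+\nu\sqrt a)^2,\qquad \inf\frac c{1-d}=\frac1{(1-\nu)^2}.
\]
The elimination described in Remark \ref{rem:plain} therefore succeeds exactly when $\sqrt{b/a}<1-2\nu$. Since $b\ge a\nu^2$, it is confined to $\nu<1/3$. The corresponding range in Theorem \ref{thm:H} is $\nu<\sqrt2-1$.
\end{remark}

Under (S), one can go further by never passing to the maximum. The resulting range is the one familiar from Krasovskii functionals for integer-order equations \cite{HV}.

\begin{theorem}\label{thm:S}
Assume (S) with $b=b'+b''<a$. Then every solution of \eqref{eq} satisfies
\[
|y(t)|^2\le C\gamma+C\|\varphi\|^2(1+t)^{-2\alpha},\qquad t\ge0.
\]
\end{theorem}

\begin{proof}
Note that $\nu^2\le b'/a<1$. Put $\eps=(a-b)/4$ and $a'=(a+b)/2$, and define the measures
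\[
\vartheta=(b'+\eps)\delta_\tau+\frac{b''}\tau\one(s)\,ds,\qquad \varrho=\sum_{j\ge0}(\vartheta/a')^{*j}.
\]
The mass of $\vartheta$ is $b+\eps<a'$, so $\varrho$ has a finite exponential moment. Moreover,
\begin{equation}\label{rho}
\varrho\ge\delta_0,\qquad a\nu^2Z\varrho\le\vartheta*\varrho\le a'\varrho\le a\varrho .
\end{equation}

Let $\sigma=2\gamma+C\|\varphi\|^2\psi_{2\alpha}$, where $C$ may increase from line to line. Using $u\le2v+2\nu^2Zv+2\|\varphi\|^2\one$ in \eqref{energy}, we obtain
\[
h\le-2(a'+\eps)v+2\vartheta*v+\sigma .
\]
Put $U=\varrho*u=\omega_\alpha*\varrho*h$. By \eqref{rho},
\[
\varrho*h\le-2\eps\,\varrho*v+\varrho*\sigma,\qquad U\le4\varrho*v+2\|\varphi\|^2\varrho*\one .
\]
Hence $\varrho*h+\frac\eps2U\le\varrho*\sigma$. Convolve with $P_{\eps/2}$ and use $P_\lambda+\lambda P_\lambda*\omega_\alpha=\omega_\alpha$. By Lemma \ref{lem:ren}(i),
\[
u\le U\le P_{\eps/2}*\varrho*\sigma\le C\gamma+C\|\varphi\|^2(1+t)^{-2\alpha}.
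\]
This bound passes to $v$ by \eqref{uv}, \eqref{iter} and \eqref{peetre}.
\end{proof}

\begin{remark}[Contractivity]
Suppose that (H) or (S) holds with $\gamma=0$ in one-sided Lipschitz form, that is, with $\phi-\tilde\phi$ and $F(t,\phi)-F(t,\tilde\phi)$ in place of $\phi$ and $F(t,\phi)$. In the ranges of Theorems \ref{thm:H} and \ref{thm:S}, respectively, the same proofs give
\[
|y(t)-\tilde y(t)|\le C\|\varphi-\tilde\varphi\|(1+t)^{-\alpha}.
\]
For comparison, \cite[Theorem 4.3(i)]{TTWY} states the rate $t^{-\alpha/2}$ when $2b+2a\nu^2<a$.
\end{remark}

\begin{remark}
The range in Theorem \ref{thm:S} is optimal. For $N=-\nu I$ and $F(\phi)=-\frac{2a}{1+\nu}(\phi(0)-\phi(-\tau))$,
\[
\langle\D\phi,F(\phi)\rangle=-a|\phi(0)|^2+a|\phi(-\tau)|^2-a\theta|\phi(0)-\phi(-\tau)|^2 .
\]
Thus (S) holds with $b=a$, and every constant is a solution.

The exponent is optimal as well, as it is without delay \cite{CTT}. Let $|F(t,\phi)|\le L\|\phi\|$ and $\D\varphi\ne0$. If $y=o(t^{-\alpha})$, then $\D y_t-\D\varphi=\int_0^t\omega_\alpha(t-s)F(s,y_s)\,ds$ tends to zero. This contradicts $\D y_t\to0$.
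\end{remark}

\section{Optimality of the threshold and the absorbing radius}

We identify $\R^2$ with $\C$, so that $\langle z,w\rangle=\operatorname{Re}(\bar zw)$. We take $N=-\nu I$ with $0\le\nu<1$, and $r=\tau$.

The construction starts from the constant state $x=1$, $y=1/(1+\nu)$, where $x(t)=y(t)+\nu y(t-\tau)$. Once in each delay interval, we turn $x$ very briefly towards $i$ or $-i$, alternately. These excursions add up in $y$ to peaks of height almost $1/(1-\nu)$, which is $\theta^{-1}$ times the constant value.

The difficulty is that a Caputo derivative dissipates energy under rotation. We first show that the loss is arbitrarily small if the rotation is spread over many logarithmic time scales.

\begin{lemma}\label{lem:spiral}
For $0<\eps<1/2$ there are $\eta>0$ and a continuous, compactly supported $g:\R\to\C$ such that $\zeta(t)=1+\int_{-\infty}^t\omega_\alpha(t-s)g(s)\,ds$ satisfies
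\[
\zeta(0)=(1-\eps)i,\qquad \langle\zeta,g\rangle\le-\eta|g|\ \text{ on }\R,\qquad \langle\zeta,1+i\rangle\ge\tfrac14\ \text{ on }\R .
\]
The function $\zeta$ is bounded and tends to $1$ at $\pm\infty$.
\end{lemma}

\begin{proof}
Take a nondecreasing $\ell\in C^1(\R)$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
\[
w=\log(1-\eps)+\tfrac{i\pi}2,\qquad z(\sigma)=e^{w\ell(\sigma)},\qquad \eta=\frac{|\operatorname{Re}w|}{4|w|}.
\]
The curve $z$ lies in the first quadrant and has $|z|\ge1/2$. Hence
\begin{equation}\label{curve}
\langle z,z'\rangle\le-2\eta|z'|,\qquad \langle z,1+i\rangle\ge\tfrac12 .
\end{equation}
For $\Lambda>0$ and $s<0$ define
\[
\sigma(s)=1-\Lambda^{-1}\log|s|,\qquad g(s)=\Gamma(\alpha)\Lambda^{-1}|s|^{-\alpha}z'(\sigma(s)),
\]
and let $g=0$ on $[0,\infty)$. Then $g$ is continuous and supported in $[-e^\Lambda,-1]$, which proves the last assertion. The change of variable $\sigma=\sigma(s)$ gives
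\[
\omega_\alpha(t-s)g(s)\,ds=(1+t/|s|)^{\alpha-1}z'(\sigma)\,d\sigma .
\]

\textbf{Case 1: $t<0$.} Here $t/|s|=-e^{-\Lambda(\sigma(t)-\sigma)}$, so
\[
|\zeta(t)-z(\sigma(t))|\le\frac{\max|z'|}{\Lambda}\int_0^\infty\big[(1-e^{-\xi})^{\alpha-1}-1\big]\,d\xi .
\]
The integral is finite. Fix $\Lambda$ so large that the right side is at most $\min(\eta,1/8)$. Both required inequalities now follow from \eqref{curve}.

\textbf{Case 2: $t\ge0$.} Here $g(t)=0$. The weight $W(\sigma)=(1+te^{\Lambda(\sigma-1)})^{\alpha-1}$ is nonincreasing and takes values in $(0,1]$. Integration by parts gives
\[
\zeta(t)=(1-W(0))z(0)+W(1)z(1)+\int_0^1(-W')z\,d\sigma .
\]
This is a convex combination of points of the curve, so $\langle\zeta(t),1+i\rangle\ge1/2$. At $t=0$ we have $W\equiv1$, and $\zeta(0)=z(1)=(1-\eps)i$.
\end{proof}

Fix a Lipschitz function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$.

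\begin{proposition}\label{prop:traj}
Fix $a>0$ and $0<\eps<1/2$. For small $\delta>0$ and either choice $\mu\in\{0,\delta\}$, there is a continuous $y:[-\tau,\infty)\to\C$ with the following properties. The function $x(t)=y(t)+\nu y(t-\tau)$ is Caputo differentiable, and $e^{-\mu t}(\|y_t\|+|D^\alpha x(t)|)$ is bounded in $t$. As $\delta\to0$, uniformly in $t\ge0$ and $b'\in[0,a]$,
\begin{gather}
e^{-\mu t}\|y_t\|\ge\frac{1-\eps}{1-\nu}-o(1),\label{peak}\\
e^{-2\mu t}\big(\langle x,D^\alpha x\rangle+a|y(t)|^2-b'|y(t-\tau)|^2\big)\le\frac{a-b'}{(1+\nu)^2}+o(1).\label{cost}
\end{gather}
\end{proposition}

\begin{proof}
Take $g,\zeta,\eta$ from Lemma \ref{lem:spiral}. Put $C_0=(1+\sup|\zeta|)/(1-\nu)$ and $B=8aC_0^2$. All $o(1)$ terms below are uniform in time.

\textbf{Step 1: one excursion.} Define
\[
J(s)=\delta^{-2\alpha}g(s/\delta^2)-B(1+i)\chi(s/\delta)+m_\delta\chi(4s/\tau),
\]
where $m_\delta\in\C$ is chosen so that $\int J=0$. The first term turns $x$. The second supplies the dissipation that is required while $y$ is large.

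For small $\delta$, the function $J$ vanishes outside $(-\tau/2,\tau/2)$. Both $m_\delta$ and $\|J\|_{L^1}$ are $O(\delta^{2-2\alpha}+\delta)$. Let $\Phi(s)=\int_{-\infty}^s\omega_\alpha(s-s')J(s')\,ds'$. The last two terms of $J$ contribute $O(\delta^\alpha+|m_\delta|)$ to $\Phi$, so
\[
\Phi(s)=\zeta(s/\delta^2)-1+o(1)\quad\text{on }\R .
\]
In particular, $\Phi(s)=o(1)$ for $|s|\ge\delta$. Since $\int J=0$, we also have $|\Phi(s)|\le C\|J\|_{L^1}s^{\alpha-2}$ for $s\ge\tau$. Therefore
\begin{equation}\label{tails}
\sum_{l\ge1}|\Phi(s+l\tau)|=o(1),\qquad |s|\le\tau/2 .
\end{equation}

\textbf{Step 2: the function $x$.} Let $t_j=(j+\frac12)\tau$, and let $\mathcal R$ denote complex conjugation. Define
\[
x(t)=e^{\mu t}+\sum_{j\ge0}e^{\mu t_j}\mathcal R^j\Phi(t-t_j),\qquad t\ge0 .
\]
The sum is locally finite, $x$ is Caputo differentiable, and $x(0)=1$. Write $t=t_j+s$ with $|s|\le\tau/2$. By \eqref{tails} and the bound $0\le D^\alpha e^{\mu t}\le\mu^\alpha e^{\mu t}$,
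\begin{equation}\label{X}
e^{-\mu t}x(t)=\mathcal R^j\zeta(s/\delta^2)+o(1),\qquad e^{-\mu t}D^\alpha x(t)=e^{-\mu s}\mathcal R^jJ(s)+o(1).
\end{equation}
Take the inner product of these two expressions. The large first term of $J$ makes a nonpositive contribution, because $\langle\zeta+o(1),g\rangle\le(-\eta+o(1))|g|\le0$. For the second term we use $\langle\zeta,1+i\rangle\ge1/4$. The third term is $o(1)$. Thus
\begin{equation}\label{work}
e^{-2\mu t}\langle x,D^\alpha x\rangle\le-\tfrac B8\chi(s/\delta)+o(1).
\end{equation}

\textbf{Step 3: the function $y$.} Put $\Pi=(1-\eps)/(1-\nu)$ and define the initial function by
\[
y(t_{-1}+s)=\frac{1-\chi(2s/\delta)}{1+\nu}-i\,\Pi\,\chi(2s/\delta),\qquad |s|\le\tau/2 .
\]
Since $y(0)+\nu y(-\tau)=1=x(0)$, the recursion $y(t)=x(t)-\nu y(t-\tau)$ extends $y$ continuously. The function $Y=e^{-\mu t}y$ satisfies
\[
Y(t)=e^{-\mu t}x(t)-\nu e^{-\mu\tau}Y(t-\tau).
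\]
For small $\delta$, induction gives $|Y|\le C_0$. Together with \eqref{X}, this proves the boundedness assertion. Errors in the recursion are summed against powers of $\nu<1$. Hence \eqref{X} gives, for all $j\ge-1$,
\[
Y(t_j)=(-1)^ji\,\Pi+o(1),\qquad Y(t_j+s)=\frac1{1+\nu}+o(1)\quad(\delta\le|s|\le\tau/2).
\]
Every interval $[t-\tau,t]$ contains some $t_j$, which proves \eqref{peak}. For $|s|\ge\delta$, the last formula and \eqref{work} prove \eqref{cost}. For $|s|\le\delta$, the left side of \eqref{cost} is at most $-B/8+aC_0^2+o(1)=o(1)$.
\end{proof}

It remains to make these trajectories solve equations that satisfy the structural condition for all $(t,\phi)$. This gives our main result.

\begin{theorem}\label{thm:low}
Let $0<\alpha<1$, $0<\tau\le r$, $n\ge2$, $0\le\nu<1$, $N=-\nu I$, $a>0$ and $b\ge a\nu^2$. In each of the following cases there is a continuous $F$, globally Lipschitz in $\phi$ uniformly in $t$, with the stated properties.
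\begin{itemize}
\item[(i)] Let $\gamma,R>0$ and $(a\theta^2-b)R<\gamma$. Then $F$ satisfies (H), and \eqref{eq} has a solution with $\limsup_{t\to\infty}|y(t)|^2>R$.
\item[(ii)] Let $b>a\theta^2$. Then $F$ satisfies (H) with $\gamma=0$, and \eqref{eq} has a solution with $\|y_t\|\ge e^{\mu t}$ for some $\mu>0$ and all $t\ge0$.
\item[(iii)] Let $b\le a$, $\gamma,R>0$ and $\theta^2(a-b)R<\gamma$. Then $F$ has the form $f(t,\phi(0),\phi(-\tau))$ and satisfies (S) with $b'=b$, $b''=0$, and \eqref{eq} has a solution with $\limsup_{t\to\infty}|y(t)|^2>R$.
\end{itemize}
\end{theorem}

\begin{proof}
Embed $\C$ in $\R^n$. If $r>\tau$, extend the initial function of Proposition \ref{prop:traj} by a constant. In cases (i) and (ii), put $[\phi]=\|\phi\|_*=\|\phi\|$. In case (iii), put $[\phi]=|\phi(-\tau)|$ and $\|\phi\|_*=|\phi(0)|+|\phi(-\tau)|$. The condition to be achieved is $\mathcal E(\phi,F(t,\phi))\le\gamma$, where
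\[
\mathcal E(\phi,w)=\langle\D\phi,w\rangle+a|\phi(0)|^2-b[\phi]^2 .
\]

\textbf{Step 1: a strict inequality along the trajectory.} In cases (i) and (iii), take $\mu=0$ and choose $R_1>R$ that still satisfies the strict inequality assumed for $R$. In case (ii), take $\mu=\delta$, $\gamma=0$, $R=1$ and $R_1=2$. Multiply the trajectory of Proposition \ref{prop:traj} by $(1-\nu)\sqrt{R_1}$. By \eqref{peak},
\[
e^{-2\mu t}\|y_t\|^2\ge(1-\eps)^2R_1-o(1).
\]
Now use \eqref{cost}, with $b'=0$ in cases (i) and (ii) and $b'=b$ in case (iii):
\[
e^{-2\mu t}\mathcal E(y_t,D^\alpha x(t))\le o(1)+
\begin{cases}
\big(a\theta^2-b(1-\eps)^2\big)R_1&\text{in (i) and (ii)},\\
\theta^2(a-b)R_1&\text{in (iii)}.
\end{cases}
\]
Fix first $\eps$ and then $\delta$ sufficiently small. In all three cases there is then $\eps_0>0$ such that, for $t\ge0$,
\begin{equation}\label{strict}
\|y_t\|^2\ge(R+\eps_0)e^{2\mu t},\qquad \mathcal E(y_t,D^\alpha x(t))\le\gamma-\eps_0e^{2\mu t}.
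\end{equation}

\textbf{Step 2: the right-hand side.} The linear map $F_0(\phi)=-a(\phi(0)+N\phi(-\tau))$ satisfies
\[
\mathcal E(\phi,F_0(\phi))=a\nu^2|\phi(-\tau)|^2-b[\phi]^2\le0 .
\]
Let $k(t)=D^\alpha x(t)-F_0(y_t)$. This function is continuous, and $|k(t)|+\|y_t\|\le Ce^{\mu t}$. If $0<\rho\le1$ and $\|\phi-y_t\|_*\le2\rho e^{\mu t}$, it follows that
\[
\big|\mathcal E(\phi,F_0(\phi)+k(t))-\mathcal E(y_t,D^\alpha x(t))\big|\le C_1\rho e^{2\mu t},
\]
with $C_1$ independent of $t$ and $\rho$. Fix $\rho$ with $C_1\rho\le\eps_0$, and define
\[
F(t,\phi)=F_0(\phi)+\chi\!\left(\frac{\|\phi-y_t\|_*}{\rho e^{\mu t}}\right)k(t).
\]
Where the cutoff is nonzero, both $w=F_0(\phi)$ and $w=F_0(\phi)+k(t)$ satisfy $\mathcal E(\phi,w)\le\gamma$. Since $\mathcal E$ is affine in $w$, so does $w=F(t,\phi)$. Elsewhere $F=F_0$, and the inequality holds again.

The map $F$ is continuous. It is Lipschitz in $\phi$ uniformly in $t$, because $|k(t)|\le Ce^{\mu t}$. In case (iii) it depends only on $t$, $\phi(0)$ and $\phi(-\tau)$. Finally, $F(t,y_t)=D^\alpha x(t)$, so $y$ is a solution. The first inequality in \eqref{strict} gives the stated lower bounds.
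\end{proof}

Since these right-hand sides are globally Lipschitz, the method of steps gives a unique global solution for every initial function, as is assumed in \cite{TTWY}.

\begin{example}\label{ex}
Let $a=1$, $\nu=1/3$ and $\gamma>0$, so that $\theta=1/2$.

First take $b=1/9$. The criterion $\sqrt{b/a}<1-2\nu$ fails. Nevertheless, Theorems \ref{thm:H} and \ref{thm:low}(i) show that the best bound on $\limsup|y|^2$ under (H), for $n\ge2$, is exactly $36\gamma/5$.

These parameters satisfy the hypotheses $2\nu^2<1$ and $2b+2a\nu^2<a$ of \cite[Theorem 4.3(ii)]{TTWY}, with $c_2=0$. Reading $a_2$ for the misprinted $a_1$, that theorem states the bound
\[
\frac{2\gamma}{a-2b-2a\nu^2}=\frac{18\gamma}5 .
\]
Theorem \ref{thm:low}(iii) provides equations of exactly the form considered there whose solutions exceed any given $R<9\gamma/2$ at arbitrarily late times. The stated radius is therefore incorrect. It corresponds to taking $c=1$, $d=0$ in \cite[Theorem 2.4]{TTWY}, whereas the inequalities derived in the application have $c=2$, $d=2\nu^2$.

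Now take $b=1/3$. Then $2b+2a\nu^2<a$ still holds, but (H) permits exponential growth by Theorem \ref{thm:low}(ii). So the range stated in \cite{TTWY} cannot be recovered by any argument that uses only (H). Dissipativity in that range is nevertheless true under (S), by Theorem \ref{thm:S}.
\end{example}

\begin{remark}[Order one]
Estimate \eqref{radius} and Theorem \ref{thm:low} also hold for $\alpha=1$, with the following changes in the proofs. In Lemma \ref{lem:K}, take $K_j=k_j$ and $P_\lambda=e^{-\lambda t}$. In Theorem \ref{thm:hal}, take $\kappa=1$ and replace $\omega_{1-\alpha}$ and $\psi_\kappa$ in \eqref{h1} by $\delta_0$. Lemma \ref{lem:ren}(i) is then unnecessary, since $K$ and $K*\one$ decay exponentially.

In Proposition \ref{prop:traj}, take $\eps=0$, $C_0=2/(1-\nu)$ and $J(s)=-B\chi(s/\delta)+m_\delta\chi(4s/\tau)$ with $\int J=0$. For $t=t_j+s$, set
\[
x(t)=e^{\mu t}\Big(1+\int_{-\infty}^sJ\Big)\exp\Big((-1)^j\frac{i\pi}2\chi(2s/\delta)\Big).
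\]
Differentiation gives \eqref{work}. Moreover, $e^{-\mu t}x(t)$ has modulus $1+o(1)$, equals $(-1)^ji+o(1)$ at $s=0$, and equals $1+o(1)$ for $|s|\ge\delta$. Step 3 and the proof of Theorem \ref{thm:low} then apply as before.
\end{remark}

\section*{Concluding remarks}

For $\gamma>0$, $\|N\|<1$ and dimension at least two, condition (H) yields an absorbing ball determined by $a,b,\gamma$ and $\|N\|$ exactly when $b<a\theta^2$. The infimum of the squared radii is then $\gamma/(a\theta^2-b)$. Neither quantity depends on the order or on the delay.

Our examples are nonlinear, nonautonomous and planar, and they use $N=-\nu I$. We have not determined the exact threshold for scalar equations, for other individual matrices $N$, or for the one-sided Lipschitz form of (H). We also leave open the case $\gamma=0$, $b=a\theta^2$, and the exact absorbing radius under (S).

\end{document}
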